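# Learning Interactions from a Single Equilibrium: Minimax Inverse Reinforcement Learning for Large Games with Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inverse reinforcement learning when the demonstrators are $N$ agents playing an exact symmetric Markov equilibrium of a finite, monotone, entropy-regularised game with average reward. In the mean-field limit, a stationary equilibrium says nothing about how the reward depends on the population. We prove that for finite $N$ one trajectory of the population reveals this dependence to every order. Under two rank conditions, the minimax error for the $k$-th derivative of the interaction after $T$ periods has order $\min\{1,\sqrt{N^{k-1}/T}\}+1/N$. In particular, the equilibrium response to a small tax can be learnt from a number of periods that does not grow with $N$.

No smoothness is assumed of the equilibrium strategy. The main tool is a dichotomy: an equilibrium mixes either within $O(\log N)$ periods or only after $e^{\Theta(N)}$ periods. Equilibria of the first kind always exist and have a complete asymptotic expansion, and our estimator attains the rate for all of them. An example shows that the second kind occurs and can reverse the inferred preferences.

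## 1 Introduction

Mean-field games (MFGs) describe many small strategic agents who affect one another only through the distribution of their states (Huang et al., 2006; Lasry and Lions, 2007). Under a long-run average criterion, the natural solution is a stationary mean-field equilibrium (MFE), consisting of a policy and a population distribution that sustain each other (Gomes et al., 2010). What separates such a game from a Markov decision process is the *interaction*, the dependence of the reward on the population. It decides, for example, how much of the effect of a road toll is undone by drivers who are attracted to the emptier road.

Inverse reinforcement learning (IRL) infers rewards from behaviour, largely in order to answer such questions. Its maximum causal entropy form (Ziebart et al., 2010) leads to the softmax choice model that is also used in econometrics (Hotz and Miller, 1993).

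IRL for MFGs has been developed by Chen et al. (2022) and Anahtarcı et al. (2025), among others. Our starting point is the average-reward theory of Alkır et al. (2026), which takes exact long-run statistics as given and leaves finite-sample analysis open. For discounted and finite-horizon games with linearly parametrised rewards, Liao et al. (2026) characterise the identified set and obtain the optimal sample-size exponent. The stationary formulations share one limitation. The population is frozen at its equilibrium value $\mu^\star$, so the data depend on the reward only through $r(\cdot,\cdot,\mu^\star)$. Any conclusion about the interaction is an extrapolation supplied by the chosen features.

One remedy is to observe populations that move (Liao et al., 2026; Lambrecht and Laurière, 2026). Another is suggested by econometrics, where a related obstruction is the reflection problem of Manski (1993). Graham (2008) and Gabaix and Koijen (2024) identify linear interaction models from the random fluctuations of finite groups. We bring this idea to forward-looking agents in a dynamic game. Estimators for games with a fixed number of players (Pesendorfer and Schmidt-Dengler, 2008) do not suffice here, because most population states are visited only after a time exponential in $N$.

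The fluctuations have size $N^{-1/2}$, so the $N$-agent equilibrium must be understood at a finer scale than that. On a finite horizon such information comes from the master equation (Cardaliaguet et al., 2019). With average reward even convergence is delicate. Cardaliaguet and Rainer (2019) show that it fails for strategies with memory, and both they and Cohen and Zell (2024) raise the Markov case as an open problem. The recent preprint arXiv:2612.23040 gives conditions for convergence in ergodic games and discusses when it fails. In discrete time, Höfer et al. (2025) prove convergence over short times.

Closest in spirit to our equilibrium analysis is the work of Sugaya and Wolitzky (2026), who show that collective incentives in large repeated games require extreme patience. From that literature (see also Sannikov and Skrzypacz, 2007) we borrow the idea of bounding likelihood ratios at extreme continuation values. We combine it with the Lasry–Lions monotonicity identity.

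### 1.1 Contributions

For a population of $N$ agents observed during $T$ periods, put
$$\varepsilon_k:=\min\Big\{1,\sqrt{N^{k-1}/T}\Big\}+\frac1N. \tag{1}$$

(i) **Minimax rates.** For every $k\ge1$, the $k$-th derivative of the interaction at $\mu^\star$ can be estimated with error $O(\varepsilon_k)$, and no estimator does better (Theorems 16 and 17). The first derivative has error of order $T^{-1/2}+1/N$. Each further derivative multiplies the required observation time by $N$.

(ii) **Counterfactuals.** The same data predict how the equilibrium responds to a change of rewards that has never been tried (Corollary 18).

(iii) **A dichotomy for equilibria.** Every symmetric Markov equilibrium whose mixing time is at most $e^{c_0N}$ in fact mixes in $O(\log N)$ periods and has an asymptotic expansion of every order around the MFE. Such equilibria exist (Theorems 8 and 14).

(iv) **Sharpness of the dichotomy.** A two-state monotone game has equilibria with mixing time $e^{\Theta(N)}$ that stay away from its unique MFE (Proposition 19).

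### 1.2 Organisation

Section 2 sets up the game and the inverse problem. Section 3 analyses finite-population equilibria. Section 4 gives the estimator and the minimax rates. Section 5 contains two explicit illustrations, and Section 6 concludes. Two proofs are placed in the appendices.

## 2 Preliminaries

### 2.1 Mean-Field Games

The state and action spaces $\mathcal X$ and $\mathcal A$ are finite, and $d:=|\mathcal X|\ge2$. We write $\mathbb R_0^{\mathcal X}$ for the vectors with zero sum, $\Pi$ for the orthogonal projection onto them, $|\cdot|$ for the Euclidean norm, and $\operatorname{sp}(g):=\max g-\min g$.

**Assumption 1 (Minorisation).** The transition kernel does not depend on the population, and $p(y\mid x,a)\ge\xi>0$ for all $x,y,a$.

**Assumption 2 (Monotone interaction).** The reward is $r(x,a,\mu)=r_0(x,a)+f_x(\mu)$ with $|r_0|\le L_0$. The map $f:\mathcal P(\mathcal X)\to\mathbb R^{\mathcal X}$ is smooth, its derivatives of order $j\ge0$ are bounded by $L_j$, and
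$$(\mu-\nu)\cdot(f(\mu)-f(\nu))\le0\qquad\text{for all }\mu,\nu.$$

Both assumptions are in force throughout. Positive constants $c,C$, including those in $O(\cdot)$, depend only on $p$, on $(L_j)$, and on fixed parameters such as $k,n,j,R,\delta$. They never depend on $N$, $T$ or the equilibrium. We always take $N$ larger than such a constant.

Agents maximise reward plus the entropy of their mixed action. For continuation values $s\in\mathbb R^{\mathcal X}$, define
$$H_x(s):=\log\sum_a e^{r_0(x,a)+p(\cdot\mid x,a)\cdot s},\qquad \operatorname{soft}_x(s)(a):=e^{r_0(x,a)+p(\cdot\mid x,a)\cdot s-H_x(s)}.$$
The optimal mixed action is $\operatorname{soft}_x(s)$, and $\nabla H_x(s)$ is the resulting law of the next state. All derivatives of $H_x$ are bounded, $0\preceq\nabla^2H_x\preceq I$, and $H_x(s+c\mathbf 1)=H_x(s)+c$.

**Definition 3.** An MFE is a triple $(\lambda^\star,u^\star,\mu^\star)\in\mathbb R\times\mathbb R_0^{\mathcal X}\times\mathcal P(\mathcal X)$ such that
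$$\lambda^\star\mathbf 1+u^\star=f(\mu^\star)+H(u^\star),\qquad \mu^\star=\sum_x\mu_x^\star\nabla H_x(u^\star). \tag{2}$$
Its policy is $\pi^\star(\cdot\mid x):=\operatorname{soft}_x(u^\star)$.

An MFE exists by Brouwer's theorem, since $\operatorname{sp}(H(s))\le C+(1-\xi)\operatorname{sp}(s)$. It is unique by the usual monotonicity argument, which is identity (13) below applied to two solutions.

Let $P$ be the stochastic matrix with rows $q_x^\star:=\nabla H_x(u^\star)$. On $\mathbb R_0^{\mathcal X}$ we use the dual norms $\|z\|_+^2:=\operatorname{Var}_{\mu^\star}(z)$ and $\|m\|_-^2:=\sum_xm_x^2/\mu_x^\star$. The matrix $(P-\xi\mathbf 1\mu^{\star\top})/(1-\xi)$ is stochastic and preserves $\mu^\star$. Hence
$$\|\Pi Pz\|_+\le(1-\xi)\|z\|_+,\qquad \|P^\top m\|_-\le(1-\xi)\|m\|_-. \tag{3}$$

### 2.2 Finite Populations

Let $\mathcal P_N$ be the set of empirical distributions of $N$ states. In each period every agent observes her own state and the current distribution $\mu\in\mathcal P_N$. The agents then act simultaneously and move independently.

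**Definition 4.** A strategy $\pi(a\mid x,\mu)$ is an *equilibrium* if, when all other agents use it, it maximises an agent's long-run average of reward plus entropy.

Suppose that all agents use some strategy $\pi$. Given $\mu$, let $\mu'$ be the next distribution. For an occupied state $x$, let $q_x$ be the law of an agent's next state and $\rho_x$ her expected reward plus entropy. Write $\mathbb E_{xy}$ for expectation conditional on a specified agent in state $x$ moving to $y$. The chain formed by one agent's state and $\mu$ is irreducible. It therefore has a gain $\lambda$ and a bias $v_x(\mu)$, unique up to a constant, with
$$\lambda+v_x(\mu)=\rho_x+q_x\cdot s_x,\qquad s_x(y):=\mathbb E_{xy}\,v_y(\mu'). \tag{4}$$
The chain stays irreducible under every stationary deviation. By policy improvement, $\pi$ is an equilibrium if and only if $\pi(\cdot\mid x,\mu)=\operatorname{soft}_x(s_x)$ whenever $\mu_x>0$. In that case
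$$\lambda+v_x(\mu)=f_x(\mu)+H_x(s_x),\qquad q_x=\nabla H_x(s_x). \tag{5}$$

The *mixing time* $t_{\rm mix}$ is the least $t$ at which the laws of $\mu_t$ from any two starting points are within $1/2$ in total variation. Assumption 1 gives $t_{\rm mix}\le e^{CN}$ for every strategy.

### 2.3 Inverse Reinforcement Learning

The learner knows $p$ and observes the states and actions of all agents at times $0,\dots,T-1$ in one equilibrium. The initial configuration is arbitrary subject to $|\mu_0-\mu^\star|\le R/\sqrt N$ for a fixed $R\ge1$. The target is
$$\Theta(m):=\Pi\big[f(\mu^\star+m)-f(\mu^\star)\big],\qquad m\in\mathbb R_0^{\mathcal X}.$$
We denote its homogeneous Taylor term of degree $k$ by $\Theta_k$, and we measure polynomials by the Euclidean norm of their coefficients.

The triple $(\pi^\star,\mu^\star,\Theta)$ determines the reward up to two changes that do not affect mean-field behaviour. These are adding a function of $\mu$ alone, and adding a shaping term $\phi(x)-p(\cdot\mid x,a)\cdot\phi$.

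**Assumption 5 (Rank conditions).** The vectors $p(\cdot\mid x,a)-p(\cdot\mid x,b)$, taken over all $x,a,b$, span $\mathbb R_0^{\mathcal X}$. The matrix $P$ is invertible, with $\|P^{-1}\|\le L_0$.

This assumption concerns only $p$ and $\pi^\star$, and Section 3 does not use it.

**Remark 6.** Some restrictions of this kind are needed. If actions do not affect transitions, then $f$ does not affect behaviour. If $p$ and $r_0$ do not depend on $x$, then some equilibrium ignores $\mu$. Without the separability in Assumption 2, every positive strategy $\pi$ is an equilibrium for the reward $\log\pi(a\mid x,\mu)$.

### 2.4 Linearisation

Put $F:=Df(\mu^\star)$, $\Sigma_x:=\nabla^2H_x(u^\star)$ and $\Sigma:=\sum_x\mu_x^\star\Sigma_x$. Then $m\cdot Fm\le0$ on $\mathbb R_0^{\mathcal X}$, $\Sigma\succeq0$ and $\Sigma\mathbf 1=0$. The next lemma is proved in Appendix A.

**Lemma 7 (Stable linear solution).** There is a bounded linear map $G:\mathbb R_0^{\mathcal X}\to\mathbb R^{\mathcal X}$, depending on $F$ in a Lipschitz way, such that $I-\Sigma G$ and $I-G\Sigma$ have bounded inverses and
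$$G=F+PGA,\qquad A:=(I-\Sigma G)^{-1}P^\top\ \text{ on }\mathbb R_0^{\mathcal X}. \tag{6}$$
Moreover $\|A^t\|\le Ce^{-ct}$. The matrix $M:=P(I-G\Sigma)^{-1}$ satisfies $M\mathbf 1=\mathbf 1$ and $\|M^t-\mathbf 1\ell^\top\|\le Ce^{-ct}$ for a vector $\ell$ with $\ell^\top M=\ell^\top$ and $\ell\cdot\mathbf 1=1$.

## 3 Structure of Finite-Population Equilibria

**Theorem 8 (Dichotomy).** There is $c_0>0$ such that every equilibrium with $t_{\rm mix}\le e^{c_0N}$ has the following properties.

(a) $\operatorname{sp}(v)\le C$, $|\lambda-\lambda^\star|\le C/N$ and $t_{\rm mix}\le C\log N$.

(b) For each $j\ge1$, $\mathbb E|\mu_t-\mu^\star|^j\le CN^{-j/2}$. This holds for all $t$ if $|\mu_0-\mu^\star|\le R/\sqrt N$, and for $t\ge C\log N$ from any starting point.

At least one such equilibrium exists.

We call these equilibria *regular*. By (b), a stationary population in a regular equilibrium meets the initial condition of Section 2.3 with probability at least $1-C/R^2$.

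For empty states $x$, extend the bias by $v_x(\mu):=\sum_y\mu_yv_y(\mu)$. Write
$$m:=\mu-\mu^\star,\qquad v(\mu)=V(\mu)\mathbf 1+u^\star+z(\mu),\quad z(\mu)\in\mathbb R_0^{\mathcal X}.$$
For a function $g$ on $\mathcal P_N$, put $g':=g(\mu')$, $\bar g:=\mathbb E[g'\mid\mu]$ and $\mathcal Lg:=\bar g-g$. Let $\partial:=\{\mu:\min_x\mu_x<\xi/2\}$. Independence and Hoeffding's inequality give
$$\mathbb E|m'-\bar m|^2\le1/N,\qquad \mathbb P(|m'-\bar m|>\eta)\le Ce^{-cN\eta^2},\qquad \mathbb P(\mu'\in\partial)\le Ce^{-cN}.$$

The difficulty lies in the common value $V$. It may be so large that an agent's small influence on the population dominates her incentives.

### 3.1 The Influence of One Agent

The three lemmas in this subsection hold for every strategy.

**Lemma 9 (Bounded relative values).** The quantities $|\lambda|$, $|z|$ and $|\mathcal LV|$ are at most $C$, and $\operatorname{sp}(v)\le Ct_{\rm mix}$.

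*Proof.* The gain is an average of bounded payoffs. Subtract (4) for two agents of the same population. They move to the same state with probability at least $\xi$, and then their continuation values agree. So the largest difference $b$ between the values of two such agents satisfies $b\le C+(1-\xi)b$. This bounds $z$, and (4) then bounds $\mathcal LV$.

Finally, $V(\mu_0)=\mathbb EV(\mu_n)+O(n)$. For $n=t_{\rm mix}$ this yields $\operatorname{sp}(V)\le\operatorname{sp}(V)/2+Cn$. ∎

Define the influence $I_{xy}(g):=\mathbb E_{xy}g'-\bar g$.

**Lemma 10 (Influence bounds).** Let $\mu\notin\partial$ and $\theta\in(0,1)$. Then
$$|I_{xy}(g)|\le C\sqrt{\operatorname{Var}(g')/N}, \tag{7}$$
and, if $g\ge0$,
$$|I_{xy}(g)|\le\theta\bar g+Ce^{-c\theta^2N}\max g. \tag{8}$$

*Proof.* Let $n_{xy}$ be the number of agents who move from $x$ to $y$. It is binomial with mean at least $\xi^2N/2$. The agents in state $x$ are exchangeable, so
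$$I_{xy}(g)=\mathbb E[g'Z],\qquad Z:=n_{xy}/\mathbb En_{xy}-1.$$
We have $\mathbb EZ=0$ and $\mathbb EZ^2\le C/N$, which gives (7). We also have $|Z|\le1/\xi$ and $\mathbb P(|Z|>\theta)\le2e^{-c\theta^2N}$, which gives (8). ∎

**Lemma 11 (Overlap).** Let $\mathcal U$ be the uniform law on $\{\mu\in\mathcal P_N:|m|\le N^{-1/2}\}$. For each $R$ there is $c_R>0$ such that the law of $\mu'$ dominates $c_R\,\mathcal U$ whenever $|\bar m|\le R/\sqrt N$.

*Proof.* By Assumption 1, each move can be generated by choosing a uniform state with probability $d\xi$ and using a residual law otherwise. Condition on the set of uniform movers, of size $n$, and on all other moves. Then $N\mu'$ is a fixed vector plus a uniform multinomial vector with $n$ trials.

By Chebyshev's inequality, with probability at least $1/2$ we have $n\ge d\xi N/2$ and the conditional mean of $\mu'$ lies within $(R+2)/\sqrt N$ of $\mu^\star$. On this event Stirling's formula gives each point in the support of $\mathcal U$ probability at least $cN^{-(d-1)/2}$. That support has at least $cN^{(d-1)/2}$ points. ∎

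### 3.2 Dissipation

Fix an equilibrium and put
$$\mathcal E:=|m|^2+\mathbb E|z'|^2,\qquad w:=\min\Big\{1,\max_{x,y}|s_x(y)-\bar v_y|\Big\}\ \text{ off }\partial,\qquad w:=1\ \text{ on }\partial.$$
Note that $s_x(y)-\bar v_y=I_{xy}(v_y)$. For every $\mu$,
$$\bar m=\sum_x\mu_x\nabla H_x(\bar v)-\mu^\star+O(w),\qquad \lambda\mathbf 1+v=f(\mu)+H(\bar v)+O(w). \tag{9}$$
This follows from (5) when $w<1$, and from Lemma 9 when $w=1$.

Since $H(\bar v)=\bar V\mathbf 1+H(u^\star+\bar z)$, we may expand (9) around (2) however large $V$ is:
$$\begin{aligned}\bar m&=P^\top m+\Sigma(\bar v-u^\star)+O(\mathcal E+w),\\ (\lambda-\lambda^\star)\mathbf 1+v-u^\star&=Fm+P(\bar v-u^\star)+O(\mathcal E+w).\end{aligned} \tag{10}$$
Let $\zeta:=v-u^\star-Gm$. Substitute the first line of (10) into $\bar\zeta=\bar v-u^\star-G\bar m$, and then use the second line together with (6). This gives
$$\begin{aligned}\bar v-u^\star&=GAm+(I-G\Sigma)^{-1}\bar\zeta+O(\mathcal E+w),\\ (\lambda-\lambda^\star)\mathbf 1+\zeta&=M\bar\zeta+O(\mathcal E+w).\end{aligned} \tag{11}$$

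**Lemma 12 (Dissipation).** There is a quadratic form $\Psi$ in $(m,z)$, with bounded coefficients, such that $-C|m|^2\le\Psi\le C|z|^2$ and
$$\mathcal L\Psi\ge\mathcal E-C(w+1/N). \tag{12}$$

*Proof.* Put $u:=u^\star+\bar z$ and $\mathcal D:=\sum_x|\nabla H_x(u)-q_x^\star|^2$. By convexity and $\nabla^2H_x\preceq I$, the remainder $B_x:=H_x(u)-H_x(u^\star)-q_x^\star\cdot\bar z$ satisfies
$$\tfrac12|\nabla H_x(u)-q_x^\star|^2\le B_x\le C\sqrt{\mathcal D}.$$
Equations (2) and (9) give the Lasry–Lions identity
$$\begin{aligned}\bar m\cdot\bar z-m\cdot z={}&\sum_x\mu_x^\star B_x+\sum_x\mu_x\big[H_x(u^\star)-H_x(u)+\nabla H_x(u)\cdot\bar z\big]\\&-m\cdot(f(\mu)-f(\mu^\star))+O(w).\end{aligned} \tag{13}$$
The three main terms are non-negative, and $\mu^\star_x\ge\xi$. Bounding the covariance of $m'$ and $z'$ by Cauchy–Schwarz, we obtain
$$\mathcal L(m\cdot z)\ge c\mathcal D-Cw-\sqrt{\mathcal E/N}.$$
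Next, (9) gives $\bar m=P^\top m+O(\sqrt{\mathcal D}+w)$ and $z=\Pi P\bar z+O(|m|+\sqrt{\mathcal D}+w)$. By (3) and Young's inequality,
$$\begin{aligned}-\mathcal L\|m\|_-^2&\ge c|m|^2-C(\mathcal D+w+1/N),\\ \mathcal L\|z\|_+^2&\ge c\,\mathbb E|z'|^2-C(|m|^2+\mathcal D+w).\end{aligned}$$
Consider $\|z\|_+^2-K_1\|m\|_-^2+K_2\,m\cdot z$, choosing first $K_1$ and then $K_2$ large. Young's inequality absorbs the term $K_2\sqrt{\mathcal E/N}$, so a constant multiple of this form satisfies (12). Completing squares gives the two bounds on $\Psi$. ∎

### 3.3 A Maximum Principle

At a state of highest common value, an agent can be given collective incentives only through a risk of collective loss. By (8), the expected loss greatly exceeds the incentive unless the values are exponentially large. The next proof makes this precise.

**Proposition 13 (Span gap).** There is $c_1>0$ such that every equilibrium with $\operatorname{sp}(v)\le e^{c_1N}$ satisfies $\operatorname{sp}(v)\le C$ and $|\lambda-\lambda^\star|\le C/N$.

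*Proof.* **Step 1: Test functions.** Put $W:=\ell\cdot\zeta$. By (11), $\mathcal LW=\lambda-\lambda^\star+O(\mathcal E+w)$. Define
$$\Phi_\pm:=\pm W+K\Psi-K'\mathbf 1_\partial,\qquad Y_\pm:=\max\Phi_\pm-\Phi_\pm\ge0.$$
Choose first $K$ and then $K'$ large. By Lemma 12 and $\mathbb P(\mu'\in\partial)\le Ce^{-cN}$, we then have $\mathcal L\Phi_\pm>0$ on $\partial$, while off $\partial$
$$\mathcal L\Phi_\pm\ge\pm(\lambda-\lambda^\star)+\mathcal E-C_0(w+1/N) \tag{14}$$
for a constant $C_0\ge1$. A maximiser $\mu_\pm$ of $\Phi_\pm$ therefore lies off $\partial$, and at that point $\mathcal L\Phi_\pm=-\bar Y_\pm$.

**Step 2: Incentives at the maximisers.** Since $\ell\cdot\mathbf 1=1$, the difference $v_y-W$ is affine in $(m,z)$. Hence $v_y\pm Y_\pm$ is a constant plus a $C$-Lipschitz function of $(m,z,\mathbf 1_\partial)$, and its one-step variance is at most $C(\mathcal E+1/N)$. Apply (7) to this function, and apply (8) to $Y_\pm$ with $\theta=1/(2C_0)$. Off $\partial$ we obtain
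$$w\le\frac{\bar Y_\pm}{2C_0}+Ce^{-cN}\big(\operatorname{sp}(v)+C\big)+C\sqrt{\frac{\mathcal E+1/N}{N}}. \tag{15}$$
For small $c_1$ the middle term is at most $C/N$. Inserting (15) into (14) gives
$$\tfrac12(\bar Y_\pm+\mathcal E)(\mu_\pm)\le\mp(\lambda-\lambda^\star)+C/N.$$
Both left-hand sides are non-negative, so $|\lambda-\lambda^\star|\le C/N$. Consequently $\bar Y_\pm$, $\mathcal E$ and $w$ are all at most $C/N$ at $\mu_\pm$.

**Step 3: Comparison of the maximisers.** By (10), $|\bar m|\le C/\sqrt N$ at both points. Lemma 11 shows that $Y_++Y_-$ has mean at most $C/N$ under $\mathcal U$. On the other hand, $Y_++Y_-$ differs from a constant by the bounded function $2K'\mathbf 1_\partial-2K\Psi$. Thus $0\le Y_+\le Y_++Y_-\le C$ everywhere. This bounds the spans of $W$ and $v$. ∎

*Proof of Theorem 8.* Take $c_0=c_1/2$. Lemma 9 and Proposition 13 give the first two claims in (a). By (7), $w\le CN^{-1/2}$ off $\partial$.

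**Local dynamics.** Since $\Psi\le C|z|^2$, a constant $\gamma<1$ close enough to $1$ satisfies
$$\gamma\bar\Psi-\Psi\ge\mathcal E/2-C(w+1/N),\qquad \|\Pi M^t\|\le C\gamma^t.$$
Sum the first inequality along the chain started at $\mu$, and use $-\Psi\le C|m|^2$. Since $|m|\ge\xi/2$ on $\partial$, we get for every $\mu$
$$\sum_{t\ge0}\gamma^t\,\mathbb E(\mathcal E+w)(\mu_t)\le C(|m|^2+N^{-1/2}).$$
The function $\Pi\zeta$ is bounded. Projecting and iterating the second line of (11) therefore bounds $|\Pi\bar\zeta|$ by a multiple of this sum. The first lines of (11) and (10) now give
$$\bar z=\Pi GAm+O(|m|^2+N^{-1/2}),\qquad \bar m=Am+O(|m|^2+N^{-1/2}). \tag{16}$$

**Moments and mixing.** The matrix $A$ is a strict contraction for the norm $\|m\|_A^2:=\sum_{t\ge0}|A^tm|^2$. On a small fixed ball $\mathcal B$ for this norm, (16) yields
$$\|m'\|_A\le(1-c)\|m\|_A+CN^{-1/2}+\|m'-\bar m\|_A. \tag{17}$$
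So the chain leaves $\mathcal B$ with probability at most $Ce^{-cN}$ per period.

Summing (12) gives $\sum_{t<n}\mathbb E|m_t|^2\le C+CnN^{-1/2}$ from every starting point. Hence the chain enters $\mathcal B$ within a constant number of periods with probability at least $1/2$, and its entrance time has an exponential tail.

For $t\le N$, apply Minkowski's inequality to (17) between the entrance and the first exit. This gives $\mathbb E|m_t|^j\le C(N^{-j/2}+e^{-ct})$, and the last term is absent if $|m_0|\le R/\sqrt N$. The Markov property covers $t>N$, which proves (b).

By (b), (16) and Lemma 11, the law of $\mu_t$ at $t=\lceil C\log N\rceil$ dominates $c\,\mathcal U$ from every starting point. Hence $t_{\rm mix}\le C\log N$.

**Existence.** For an arbitrary strategy define $v$ and $s$ by (4), and put
$$\tau:=\frac{N}{\max\{N,\operatorname{sp}(v)\}},\qquad s_x^\tau(y):=s_x(y)-(1-\tau)I_{xy}(V).$$
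The map sending the strategy to $\operatorname{soft}_x(s_x^\tau)$ is continuous, so it has a fixed point. Since $\sum_yq_x(y)I_{xy}(V)=0$, this fixed point satisfies (5) with $s^\tau$ in place of $s$.

Define $w$ using $s^\tau$. Then (9)–(14) are unchanged. Moreover
$$s_x^\tau(y)-\bar v_y=\tau I_{xy}(v_y)+(1-\tau)I_{xy}(z_y),$$
so (15) holds with $\tau\operatorname{sp}(v)\le N$ in place of $\operatorname{sp}(v)$. The proof of Proposition 13 gives $\operatorname{sp}(v)\le C$, and hence $\tau=1$. The fixed point is therefore an equilibrium with bounded span, and the preceding steps show that it is regular. ∎

### 3.4 Expansion of the Equilibrium Strategy

We use formal power series in $m$ and a variable $h$ that stands for $1/N$. Each coordinate of $m$ has *weight* $1$, and $h$ has weight $2$. A superscript $\le n$ denotes truncation at weight $n$.

**Theorem 14 (Expansion to every order).** There are formal series $\mathsf v(m,h)=u^\star+Gm+\cdots$ and $\mathsf s_x(m,h)=u^\star+GAm+\cdots$, determined by the game, such that the following hold with $\mathsf p_x:=\operatorname{soft}_x(\mathsf s_x)$.

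(a) For every $n$, every regular equilibrium and $|m|\le N^{-1/4}$,
$$\big|\pi(\cdot\mid x,\mu)-\mathsf p_x^{\le n}(m,1/N)\big|\le C\big(|m|+N^{-1/2}\big)^{n+1}.$$

(b) The coefficients of weight $n$ are bounded by $C$. For fixed $p$, $r_0$ and MFE, they are Lipschitz functions of the derivatives of $f$ at $\mu^\star$ of orders $1,\dots,n$.

(c) At $h=0$ all the $\mathsf s_x$ equal a single series $\mathsf s$, and
$$\mathsf s=\mathsf v\circ\mathsf b,\qquad \lambda^\star\mathbf 1+\mathsf v(m)=f(\mu^\star+m)+H(\mathsf s(m)), \tag{18}$$
where $\mathsf b(m):=\sum_{x,a}(\mu_x^\star+m_x)\,\mathsf p_x(m,0)(a)\,p(\cdot\mid x,a)-\mu^\star=Am+\cdots$.

The proof, given in Appendix B, constructs the series weight by weight and compares it with the equilibrium using the mixing bound.

## 4 Recovery of the Interaction

### 4.1 Inversion Formula and Algorithm

As in Hotz and Miller (1993), choice probabilities reveal continuation values. Those values refer to the next population, so we must also invert the flow $\mathsf b$.

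**Proposition 15 (Inversion).** Under Assumption 5 there are unique series $\sigma$ and $\eta$, with values in $\mathbb R_0^{\mathcal X}$ and $\mathbb R^{\mathcal X}$ respectively, such that
$$\log\mathsf p_x(m,0)(a)-\log\pi^\star(a\mid x)=p(\cdot\mid x,a)\cdot\sigma(m)-\eta_x(m). \tag{19}$$
The Taylor series of $\Theta$ is $\sigma\circ\mathsf b^{-1}-\Pi\eta$.

*Proof.* The pair $\sigma=\Pi\mathsf s-u^\star$, $\eta=H(u^\star+\sigma)-H(u^\star)$ solves (19). By the spanning condition, the right-hand side of (19) is injective in $(\sigma,\eta)$. By (6), $A$ has a bounded inverse, so $\mathsf b$ is invertible as a series. Projecting (18) and subtracting (2) gives $\sigma\circ\mathsf b^{-1}=\Pi\mathsf v-u^\star=\Theta+\Pi\eta$. ∎

**Algorithm 1: Regression and Series Inversion.** The inputs are the data and an order $k\ge1$.

1. Set $\hat\mu:=T^{-1}\sum_{t<T}\mu_t$. Let $\hat\pi_t(\cdot\mid x)$ be the action frequencies in state $x$ at time $t$, taken uniform if $x$ is empty.
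2. Fit a polynomial $\hat{\mathsf p}$ of degree $k+1$ to the pairs $(\mu_t-\hat\mu,\hat\pi_t)$ by least squares. Set $\hat\pi:=\hat{\mathsf p}(0)$.
3. Solve (19), with $\hat{\mathsf p}$ and $\hat\pi$ substituted, for $(\hat\sigma,\hat\eta)$ by least squares in each coefficient.
4. Form $\hat{\mathsf b}$ from $\hat\mu$ and $\hat{\mathsf p}$ as in Theorem 14(c), and delete its constant term.
5. Return $\hat\mu$, $\hat\pi$ and $\hat\Theta:=\hat\sigma\circ\hat{\mathsf b}^{-1}-\Pi\hat\eta$, truncated at degree $k$. If a step is undefined, return zero.

The algorithm needs only the state–action counts of each period. It does not follow individual agents.

### 4.2 Upper Bound

**Theorem 16.** Suppose Assumption 5 holds, and fix $k\ge1$ and $\delta\in(0,1)$. For every regular equilibrium and every $T\ge CN^{k-1}$, with probability at least $1-\delta$,
$$|\hat\mu-\mu^\star|+|\hat\pi-\pi^\star|\le C\varepsilon_0,\qquad \|\hat\Theta_j-\Theta_j\|\le C\varepsilon_j\quad(1\le j\le k).$$

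For $T<CN^{k-1}$ the rate $\varepsilon_k$ is of constant order, and the zero estimator attains it.

*Proof.* **Step 1: The base point.** We have $\bar m=Am+O(|m|^2+1/N)$ everywhere. For $|m|\le N^{-1/4}$ this follows from Theorem 14 with $n=1$, and otherwise from (16). Therefore
$$(I-A)\sum_{t<T}m_t=m_0-m_T+\sum_{t<T}(m_{t+1}-\bar m_t)+\sum_{t<T}O(|m_t|^2+1/N).$$
The first sum on the right is a martingale with variance at most $T/N$. With Theorem 8(b), this gives $\mathbb E|\hat\mu-\mu^\star|\le C\varepsilon_0$.

**Step 2: The design.** Polynomial least squares is unaffected by affine changes of the covariate. We may therefore analyse it with the vector $\phi_t$ of monomials of degree at most $k+1$ in orthonormal coordinates of $\sqrt N m_t\in\mathbb R_0^{\mathcal X}$. By Theorem 8(b), $\mathbb E|\phi_t|^2\le C$.

Under $\mathcal U$, the vector $\sqrt Nm$ is asymptotically uniform on the unit ball, so the second-moment matrix of the monomials is at least $cI$. By (16) and Lemma 11, for each $R'$ there is $c'>0$ with
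$$\mathbb E\big[\phi_{t+1}\phi_{t+1}^\top\mathbf 1_{\{\sqrt N|m_{t+1}|\le1\}}\,\big|\,\mu_t\big]\succeq c'\,\mathbf 1_{\{\sqrt N|m_t|\le R'\}}\,I.$$
Choose $R'$ so that, by Markov's inequality, the last indicator equals one at least half of the time with probability at least $1-\delta/4$. The truncated matrices are bounded. Their average thus differs from the average of their conditional means by $O(T^{-1/2})$ in $L^2$. For $T\ge C$ we conclude that $T^{-1}\sum_t\phi_t\phi_t^\top\succeq cI$ with probability at least $1-\delta/2$.

**Step 3: The regression error.** Write
$$\hat\pi_t=\mathsf p^{\le k+1}(m_t,1/N)+\chi_t+\beta_t,\qquad \chi_t:=\big(\hat\pi_t-\pi(\cdot\mid\cdot,\mu_t)\big)\mathbf 1_{\{|m_t|\le N^{-1/4}\}}.$$
When the indicator is one, every state contains at least $cN$ agents. So the $\chi_t$ are martingale differences with conditional variance at most $C/N$. Theorems 14(a) and 8(b) give $\mathbb E|\beta_t|^2\le CN^{-(k+2)}$, because $\mathbb P(|m_t|>N^{-1/4})$ is smaller than every power of $1/N$. Hence
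$$\mathbb E\Big|\frac1T\sum_{t<T}\phi_t\otimes(\chi_t+\beta_t)\Big|\le C\Delta,\qquad \Delta:=(NT)^{-1/2}+N^{-(k+2)/2}.$$
Together with Steps 1 and 2, this gives an event of probability at least $1-\delta$ on which $|\hat\mu-\mu^\star|\le C\varepsilon_0$ and all fitted coefficients, in the variable $\sqrt Nm$, have error at most $C\Delta$.

**Step 4: Inversion.** Since $\sqrt N|\hat\mu-\mu^\star|\le C$, recentring the error polynomial at $\hat\mu$ preserves this bound. Recentring $\mathsf p^{\le k+1}(\cdot,1/N)$ and replacing $1/N$ by $0$ changes its coefficients by $O(\varepsilon_0)$. Thus, for $0\le j\le k$, the coefficients of degree $j$ in $\hat{\mathsf p}$ differ from those of $\mathsf p(\cdot,0)$ by at most
$$C(N^{j/2}\Delta+\varepsilon_0)\le C\varepsilon_j.$$
The output $\hat\Theta_j$ is a smooth function of $\hat\mu$ and the coefficients of degree at most $j$. This function is $C$-Lipschitz on a fixed neighbourhood of the true values, because $\pi^\star\ge c$ and $\|A^{-1}\|\le C$. The condition $T\ge CN^{k-1}$ places the estimates in that neighbourhood. At the true values the function equals $\Theta_j$, by Proposition 15. ∎

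### 4.3 Lower Bound

The rate cannot be improved, even if the learner is told $r_0$, $\pi^\star$ and $\mu^\star$.

**Theorem 17.** Fix $p$, $r_0$ and $k\ge1$, and let $(\pi^\star,\mu^\star)$ be the MFE policy and distribution for $f=0$. For all large $N$ and all $T\ge1$, there are two monotone interactions, with derivatives of every order bounded by $1$, and a regular equilibrium of each, such that:

- both games have MFE policy $\pi^\star$ and distribution $\mu^\star$;
- their terms $\Theta_k$ differ by at least $2c\varepsilon_k$;
- from a common admissible initial configuration, the two laws of the data are within $1/2$ in total variation.

Consequently every estimator of $\Theta_k$ has error at least $c\varepsilon_k$ with probability at least $1/4$ in one of the two games.

Both games satisfy Assumption 5 whenever the game with $f=0$ does.

*Proof.* Single out a state $1$, and let $\kappa>0$ be a small constant.

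**Case $T\le N^{k+1}$.** For $0\le\theta\le1/k$, put
$$f_x^\theta(\mu):=-\kappa\,\mathbf 1_{\{x=1\}}\big(m_1+\theta m_1^k\big).$$
These interactions are monotone and vanish at $\mu^\star$. Let $\pi^\theta$ be a regular equilibrium for $f^\theta$. By Theorem 14(b), the terms of weight less than $k$ do not depend on $\theta$, and the other terms are Lipschitz in $\theta$. Theorem 14(a) with $n=k+2$ gives, for $|m|\le N^{-1/4}$,
$$|\pi^\theta-\pi^0|\le C\theta\big(|m|+N^{-1/2}\big)^k+C\big(|m|+N^{-1/2}\big)^{k+3}.$$
Both strategies are bounded below, since their biases have bounded span. The chain rule and Theorem 8(b) therefore bound the relative entropy between the two laws of the data by
$$CN\sum_{t<T}\mathbb E|\pi^\theta-\pi^0|^2(\mu_t)\le CNT\big(\theta^2N^{-k}+N^{-k-3}\big)\le C\theta^2TN^{1-k}+C/N.$$
Take $\theta=c\min\{1,\sqrt{N^{k-1}/T}\}$ and apply Pinsker's inequality. The terms $\Theta_k$ differ by a constant multiple of $\theta$, and in this case $\theta\ge c\varepsilon_k/2$.

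**Case $T>N^{k+1}$.** Here $\varepsilon_k\le2/N$. Compare $f=0$ with
$$f_x(\mu):=\psi\big(m_1-\mathbf 1_{\{x=1\}}/N\big),\qquad \psi(u):=\kappa\big[e^u-N(1-e^{-1/N})u\big].$$
With $e_1$ the first coordinate vector,
$$\Pi f(\mu)=-\kappa(1-e^{-1/N})(e^{m_1}-1)\,\Pi e_1.$$
So $f$ is monotone, $\Pi f(\mu^\star)=0$ and $\|\Theta_k\|\ge c/N$.

For each agent, $f$ depends only on the states of the other agents. If they use $\pi^\star$, she cannot affect those states. Hence $\pi^\star$ is an exact equilibrium of both games, and the two laws of the data coincide. This equilibrium is regular, because $N$ independent chains with kernel $P$ mix in $O(\log N)$ periods. ∎

### 4.4 Counterfactual Equilibria

Suppose that a known tax or subsidy $\alpha\varphi(x,a)$ is added to the reward, with $|\varphi|\le1$ and $|\alpha|\le1$. Let $\mu^\alpha$ be the new MFE distribution.

**Corollary 18.** On the event of Theorem 16, the output of Algorithm 1 determines a polynomial $\hat m(\alpha)$ such that
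$$\big|\hat m(\alpha)-(\mu^\alpha-\mu^\star)\big|\le C\sum_{j=1}^k\varepsilon_j|\alpha|^j+C|\alpha|^{k+1}.$$

*Proof.* Put $H_x^\alpha(\sigma):=\log\sum_a\pi^\star(a\mid x)e^{\alpha\varphi(x,a)+p(\cdot\mid x,a)\cdot\sigma}$. Subtracting (2), the new equilibrium equations become
$$\sigma=\Theta(m)+\Pi H^\alpha(\sigma),\qquad m=\sum_x(\mu_x^\star+m_x)\nabla H_x^\alpha(\sigma)-P^\top\mu^\star.$$
They involve only $p$, $\varphi$, $\pi^\star$, $\mu^\star$ and $\Theta$.

A vector in the kernel of their Jacobian at zero satisfies $\sigma=\Pi(Fm+P\sigma)$ and $m=P^\top m+\Sigma\sigma$. Pairing these with $m$ and $\sigma$ gives $\sigma\cdot\Sigma\sigma=m\cdot Fm\le0$. Hence $\Sigma\sigma=0$, and (3) gives $m=0$ and then $\sigma=0$. By compactness the inverse Jacobian is uniformly bounded.

By the implicit function theorem, the $j$-th Taylor coefficient of $\alpha\mapsto\mu^\alpha$ is a locally Lipschitz function of $(\pi^\star,\mu^\star,\Theta_1,\dots,\Theta_j)$, and the remainder is $O(|\alpha|^{k+1})$. Substituting the estimates defines $\hat m$. ∎

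## 5 Illustrations

### 5.1 Two-State Congestion Model

Let $d=2$ and suppose Assumption 5 holds. The space $\mathbb R_0^{\mathcal X}$ is a line, so $P^\top$, $\Sigma$ and $A$ act on it as numbers. Call the first of these $P_0$. Equation (6) gives
$$\Pi F=-\frac{(P_0-A)(1-P_0A)}{\Sigma A}.$$
As $N\to\infty$ along regular equilibria, $P_0$ is the lag-one autocorrelation of one agent's state, and $A$ is that of the population share. Without interaction the two agree. Congestion makes the population forget its past faster than its members do, and the difference measures its strength.

### 5.2 Public-Good Model

Let $\mathcal X=\mathcal A=\{0,1\}$. The next state equals the action with probability $3/4$, and $r(x,a,\mu)=-2a+64\mu_1$. Assumptions 1 and 2 hold, and $\pi^\star(1\mid x)=1/(1+e^2)$. We construct a trigger equilibrium of the type introduced by Green and Porter (1984).

**Proposition 19.** For large odd $N$ this game has an equilibrium with $t_{\rm mix}=e^{\Theta(N)}$. In it, the probability of action $1$ tends to $3/4$ on $\{\mu_1>1/2\}$ and to $1/4$ on $\{\mu_1<1/2\}$.

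*Proof.* Parametrise a mixed action by the probability $q$ of moving to state $1$, so that action $1$ has probability $2q-1/2$. Its expected action reward plus entropy is
$$\phi(q):=-2(2q-\tfrac12)+\operatorname{Ent}(2q-\tfrac12),$$
where $\operatorname{Ent}$ is binary entropy. Let $\Gamma(q):=\mathbb P(\operatorname{Bin}(N,q)>N/2)$. Its derivative $\Gamma'(q)$ is proportional to $(q(1-q))^{(N-1)/2}$.

Let all agents use $q_+=1/2+\beta$ when $\mu_1>1/2$, and $q_-=1/2-\alpha$ otherwise. Try the bias $v=64\mu_1+J\,\mathbf 1_{\{\mu_1>1/2\}}$, and put $\psi:=-\phi'-64/N$. Since $\phi$ is strictly concave, optimality is equivalent to $J\,\Gamma'(q_\pm)=N\psi(q_\pm)$. Equation (4) reads
$$\lambda+J=\phi(q_+)+64q_++J\Gamma(q_+),\qquad \lambda=\phi(q_-)+64q_-+J\Gamma(q_-).$$
Eliminating $J$ and $\lambda$ leaves the two equations
$$\log\frac{1/4-\beta^2}{1/4-\alpha^2}=\frac2{N-1}\log\frac{\psi(q_+)}{\psi(q_-)},$$
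$$\phi(q_+)-\phi(q_-)+64(\alpha+\beta)=\psi(q_+)\frac{N(1-\Gamma(q_+))}{\Gamma'(q_+)}+\psi(q_-)\frac{N\Gamma(q_-)}{\Gamma'(q_-)}.$$
We work near $\alpha=\beta=1/8$, where $-\phi'(q_\pm)=4\pm2\log3>0$. By Laplace's method, the last two fractions converge uniformly to $(1/4-\beta^2)/\beta$ and $(1/4-\alpha^2)/\alpha$.

The first limiting equation says $\beta=\alpha$, and on this diagonal the second says $128\alpha=2/\alpha$. Thus $(1/8,1/8)$ is a non-degenerate zero of the limiting system. By stability of the Brouwer degree, the exact system has solutions converging to it. The majority changes with probability $e^{-\Theta(N)}$ per period, which gives the mixing time. ∎

An observer who arrives while $\mu_1>1/2$ will, with high probability, see independent agents using a constant policy for exponentially many periods. The inferred log-odds of action $1$ are close to $\log 3$, whereas the true mean-field value is $-2$. Ergodicity of the population alone therefore does not justify treating its members as demonstrators of an MFE.

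## 6 Conclusion

For finite monotone games with average reward, we have determined the minimax rate at which one equilibrium population reveals each derivative of its interaction. The information comes from fluctuations that the mean-field limit removes. They have size $N^{-1/2}$, but $N$ agents respond to each of them, and these two effects cancel at first order. The guarantee holds for every symmetric Markov equilibrium that is not exponentially slow to mix.

The results require agents who observe the population and play an exact equilibrium. Agents who ignore its fluctuations reveal nothing about the interaction. We have also assumed separable rewards and a known kernel that does not depend on the population, and we have not tracked how the constants grow with $d$ and $k$. Population-dependent dynamics, non-monotone interactions and noisy observation of the population remain open.

## Appendix A. Proof of Lemma 7 (Stable Linear Solution)

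Given $m_0$, consider the following system in $\mathbb R_0^{\mathcal X}$:
$$m_{t+1}=P^\top m_t+\Sigma z_{t+1},\qquad z_t=\Pi(Fm_t+Pz_{t+1}). \tag{20}$$
By (3), the formula $(\mathcal Ka)_t:=\sum_{1\le s\le t}(P^\top)^{t-s}\Sigma^{1/2}a_s$ defines a bounded operator on square-summable sequences. Through $a_t=\Sigma^{1/2}z_t$, the square-summable solutions of (20) correspond to the solutions of
$$(I-\mathcal K^*\Pi F\mathcal K)\,a=\mathcal K^*\Pi F\big((P^\top)^tm_0\big)_{t\ge1}.$$
Monotonicity makes the operator on the left coercive with constant $1$. Hence (20) has a unique square-summable solution. It is linear in $m_0$ and Lipschitz in $F$, and $\sum_t|m_t|^2\le C|m_0|^2$.

By uniqueness and time invariance, $m_t=A^tm_0$ for some matrix $A$. The form $Q(m):=\sum_t|A^tm|^2$ satisfies $Q(Am)=Q(m)-|m|^2\le(1-c)Q(m)$, so $A^t$ decays exponentially. Put $G:=\sum_tP^tFA^t$. Then $z_t=\Pi Gm_t$, $G=F+PGA$ and $A=P^\top+\Sigma GA$.

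Every solution of (20) satisfies
$$m_{t+1}\cdot z_{t+1}-m_t\cdot z_t=z_{t+1}\cdot\Sigma z_{t+1}-m_t\cdot Fm_t\ge z_{t+1}\cdot\Sigma z_{t+1}. \tag{21}$$
Summation gives $m\cdot Gm\le0$. If $m=\Sigma Gm$, then $|\Sigma^{1/2}Gm|^2=m\cdot Gm\le0$, and so $m=0$. Thus $I-\Sigma G$ is invertible, and so is $I-G\Sigma$. The inverses are uniformly bounded by compactness. This proves (6).

Clearly $M\mathbf 1=\mathbf 1$. Put $U:=\Pi G$, and let $B:=(I-\Sigma U^\top)^{-1}P^\top$ be the adjoint of $\Pi M$ on $\mathbb R_0^{\mathcal X}$. Projecting and transposing (6) gives $U^\top=(\Pi F)^\top+\Pi PU^\top B$. Therefore $m_t=B^tm_0$ and $z_t=U^\top m_t$ solve (20) with $(\Pi F)^\top$ in place of $F$.

For this solution $m_t\cdot z_t\le0$, so (21) gives $\sum_{t\ge1}z_t\cdot\Sigma z_t\le C|m_0|^2$. Boundedness of $\mathcal K$ then gives $\sum_t|B^tm_0|^2\le C|m_0|^2$. As above, $\|\Pi M^t\|\le Ce^{-ct}$. Finally, $M^{t+1}-M^t=(M-I)\Pi M^t$. So $M^t$ converges exponentially to a matrix $\mathbf 1\ell^\top$, and $\ell$ has the stated properties. ∎

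## Appendix B. Proof of Theorem 14 (Expansion to Every Order)

**Step 1: Expectations of polynomials.** Let $\kappa_j(q)$ be the $j$-th cumulant of the indicator vector of a state drawn from $q$. Under $\mathbb E_{xy}$, the mean of $m'$ and its cumulants of order $j\ge2$ are
$$\sum_{x'}\mu_{x'}q_{x'}-\mu^\star+h(e_y-q_x),\qquad h^{j-1}\Big(\sum_{x'}\mu_{x'}\kappa_j(q_{x'})-h\kappa_j(q_x)\Big). \tag{22}$$
So for every polynomial $g(m,h)$, the expectation $\mathbb E_{xy}\,g(m',h)$ is a polynomial $\mathsf S_{xy}[g](m,q,h)$.

**Step 2: Construction of the series.** We solve the formal version of (4) and (5),
$$\mathsf s_x(y)=\mathsf S_{xy}[\mathsf v_y]\big(m,(\nabla H_{x'}(\mathsf s_{x'}))_{x'},h\big),\qquad \Lambda(h)+\mathsf v_x=f_x(\mu^\star+m)+H_x(\mathsf s_x). \tag{23}$$
By (2) and (6), the stated terms of weights $0$ and $1$ solve it to that order, with $\Lambda(0)=\lambda^\star$.

In (22), the mean then starts with $Am$. The $j$-th cumulant has weight at least $2j-2$, which exceeds $j$ when $j\ge3$. Hence a homogeneous polynomial $g$ of weight $n$ is sent to
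$$\mathcal Og:=\mathbb E\,g(Am+\sqrt h\,Z,h)$$
plus terms of higher weight. Here $Z$ is centred Gaussian with covariance $\sum_x\mu_x^\star\kappa_2(q_x^\star)$.

Let $n\ge2$, and denote parts of weight $n$ by a superscript $(n)$. The unknown $\mathsf s^{(n)}$ enters the weight-$n$ part of $\mathsf S$ only through the linear term $Gm$ of $\mathsf v$, because every other occurrence is multiplied by a factor of positive weight. The equations of weight $n$ are thus
$$\mathsf s_x^{(n)}=\mathcal O\mathsf v^{(n)}+G\sum_{x'}\mu_{x'}^\star\Sigma_{x'}\mathsf s_{x'}^{(n)}+\cdots,\qquad \Lambda^{(n)}+\mathsf v_x^{(n)}=q_x^\star\cdot\mathsf s_x^{(n)}+\cdots.$$
The omitted terms are polynomials in coefficients of lower weight and in the derivatives of $f$ of order at most $n$. Eliminating $\mathsf s^{(n)}$ by means of $(I-G\Sigma)^{-1}$ gives
$$\Lambda^{(n)}\mathbf 1+\mathsf v^{(n)}=M\mathcal O\mathsf v^{(n)}+\cdots.$$

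The operator $\mathcal O$ is block triangular with respect to powers of $h$. Its diagonal block at $h^i$ is composition with $A$ on forms of degree $n-2i$. By Lemma 7, all eigenvalues of $M\otimes\mathcal O$ therefore have modulus at most $e^{-c}$, with one exception. For even $n$ there is a simple eigenvalue $1$, with eigenvector $h^{n/2}\mathbf 1$.

The equation thus determines $\mathsf v^{(n)}$ modulo this vector, and then determines $\Lambda^{(n)}$. We normalise by $\mathbf 1\cdot\mathsf v(0,h)=0$. All the linear systems have uniformly bounded inverses, which proves (b). Setting $h=0$ in (22) and (23) proves (c).

**Step 3: Comparison with an equilibrium.** Let $(\tilde v,\tilde s,\tilde\lambda)$ be the truncations at weight $2n+2$, evaluated at $h=1/N$. Let $\mathcal W:=\{\|m\|_A\le CN^{-1/4}\}$, with $C$ chosen so that $\mathcal W$ contains $\{|m|\le N^{-1/4}\}$. By Taylor's theorem, the truncations satisfy (23) on $\mathcal W$ with error $O(\varrho)$, where $\varrho:=N^{-(2n+3)/4}$.

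Fix a regular equilibrium. By (17), it leaves $\mathcal W$ with probability at most $Ce^{-c\sqrt N}$ per period. By (16) and the bound on $w$, both $\Pi s_x$ and $\Pi\tilde s_x$ lie within $CN^{-1/4}$ of $u^\star$ on $\mathcal W$.

Write $\delta v:=v-\tilde v$, and define $\delta s$ and $\delta\lambda$ likewise. Let $\omega$ be the span of $\delta v$ on $\mathcal X\times\mathcal W$. Add a constant to $v$ so that $|\delta v_x|\le\omega$ there. Then $|\delta v|\le C$ everywhere.

At $(m,s,h)=(0,u^\star,0)$, the derivative in $s$ of the right-hand side of the first equation in (23) is $\delta s\mapsto G\sum_x\mu_x^\star\Sigma_x\delta s_x$. Subtract (23) from (4) and (5), and apply (7) to $\delta v$. On $\mathcal W$ we obtain
$$\begin{aligned}\delta s_x&=\overline{\delta v}+G\sum_{x'}\mu_{x'}^\star\Sigma_{x'}\delta s_{x'}+O\big(N^{-1/4}|\delta s|+N^{-1/2}\omega+\varrho\big),\\ \delta\lambda+\delta v_x&=q_x^\star\cdot\delta s_x+O\big(N^{-1/4}|\delta s|+\varrho\big).\end{aligned}$$
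Since $I-G\Sigma$ has a bounded inverse, it follows that $|\delta s|\le C(\omega+\varrho)$ and
$$\delta\lambda\,\mathbf 1+\delta v=M\,\overline{\delta v}+O(N^{-1/4}\omega+\varrho)\qquad\text{on }\mathcal W.$$
Off $\mathcal W$ the same identity holds with error $O(1)$. Iterating it $t=\lceil\log^3N\rceil$ times from $\mu_0\in\mathcal W$ gives
$$\delta v(\mu_0)=-t\,\delta\lambda\,\mathbf 1+M^t\,\mathbb E\,\delta v(\mu_t)+O\big(t(N^{-1/4}\omega+\varrho)\big).$$
By Lemma 7 and $t_{\rm mix}\le C\log N$, the first two terms on the right are, up to $O(\varrho)$, a multiple of $\mathbf 1$ that does not depend on $\mu_0$. Hence $\omega\le Ct(N^{-1/4}\omega+\varrho)$. For large $N$ this gives $\omega\le Ct\varrho\le CN^{-(n+1)/2}$.

The same bound holds for $|\delta s|$, and therefore for $|\pi(\cdot\mid x,\mu)-\operatorname{soft}_x(\tilde s_x)|$. Expanding $\operatorname{soft}_x(\tilde s_x)$ up to weight $n$ proves (a). ∎
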